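# Exact Minimization Is Not Minimax Optimal for High-Order Kernel Nonparametric Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric tensor model is naturally fitted by least squares with a squared RKHS-norm penalty on every factor. The objective is non-convex, so local search is used in place of exact minimization. We ask what exact minimization would give. For $K$ modes and kernels of complexity $s$, the best tuned global minimizer has rate $\max\{n^{-1/(1+s)},n^{-1/(sK)}\}$, with a matching lower bound for Sobolev kernels. It is therefore minimax optimal if and only if $K\le 1+1/s$. Beyond this order, even an oracle choice of the regularization parameter does not help. The same objective has, for every $K$, a minimax optimal local minimizer, in a basin that exact alternating minimization cannot leave. For a constant true function, we also find the exact regularization level at which this local minimizer disappears.

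## 1 Introduction

A nonparametric tensor model represents a function of $K$ data sources as a short sum of products, with each factor in a reproducing kernel Hilbert space (RKHS) [15, 9, 7]. Its minimax rate is $n^{-1/(1+s)}$, where $n$ is the sample size and $s$ is the complexity of a single RKHS [9]. The exponent does not depend on $K$, which is the main attraction of the model.

Suzuki et al. [18] took as their target the training error plus the sum of the squared RKHS norms of the factors. Since this objective is hard to minimize, they analyzed a normalized, constrained alternating procedure. They proved that it attains the minimax rate from a good initial point. The statistical performance of the target itself was not examined. One would expect it to be at least as good as the procedure that stands in for it.

We show that this expectation is false for tensors of high order. For a global minimizer $\hat f_\lambda$ with regularization parameter $\lambda$, the worst-case error is

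$$\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_{L_2}^2\asymp\begin{cases}n^{-\frac1{1+s}},&K\le 1+1/s,\\[2pt] n^{-\frac1{sK}},&K>1+1/s.\end{cases}$$

For Sobolev factors of smoothness $\alpha$ in dimension $p$, the second rate is $n^{-2\alpha/(pK)}$. Exact minimization thus puts the total input dimension back into the exponent.

When $K>1+1/s$, local minimizers behave differently. For $\lambda$ equal to a large multiple of $n^{-1/(1+s)}$, one of them attains the minimax rate, while every global minimizer is inconsistent. This protection ends abruptly. For the rank-one model with a constant true function, a uniformly consistent local minimizer exists just above

$$\lambda_n^*=(s^2c_s\sigma^2/n)^{\frac1{1+s}},$$

and none exists below any fixed fraction of $\lambda_n^*$. Here $\sigma^2$ is the noise variance and $c_s$ is an explicit constant.

## 2 Problem setting: nonlinear tensor model

We observe $y_i=f^*(x_i)+\epsilon_i$ for $i=1,\dots,n$. The inputs $x_i=(x_i^{(1)},\dots,x_i^{(K)})$ are i.i.d. with law $P$ and marginals $P_k$. The rank $d\ge1$ and the order $K\ge2$ are fixed. For a family $\theta=(f_{(r,k)})$ with $f_{(r,k)}$ in an RKHS $\mathcal H_{r,k}$, put

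$$f_\theta(x)=\sum_{r=1}^d\prod_{k=1}^Kf_{(r,k)}(x^{(k)}),\qquad J(\theta)=\sum_{r=1}^d\sum_{k=1}^K\|f_{(r,k)}\|_{\mathcal H_{r,k}}^2 .$$

The true function belongs to $\mathcal F(B)=\{f_\theta:J(\theta)\le B\}$, where $B>0$. We write $P_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical mean, norm and inner product.

**Example 1: multitask learning.** Let $x^{(1)}$ be a feature vector and let $x^{(2)},x^{(3)}$ be task indices in finite sets. This is the three-mode model of [18]. Only one mode is nonparametric, but all three count toward the threshold $1+1/s$.

## 3 Regularized least squares objective

The objective of [18, Eq. (3)] is

$$F_\lambda(\theta)=\|y-f_\theta\|_n^2+\lambda J(\theta),\qquad\lambda>0. \tag{1}$$

It is coercive and weakly lower semicontinuous, so it has global minimizers.

Rescaling the factors of a product does not change the product. The least penalty over all rescalings is

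$$K\sum_{r=1}^d\Big(\prod_{k=1}^K\|f_{(r,k)}\|_{\mathcal H_{r,k}}\Big)^{2/K}. \tag{2}$$

This identity is known and is used to explain why (1) promotes low rank [1]. It also shows that one very rough factor is cheap, because the other factors can share its norm.

By *exact alternating minimization* we mean successive minimization of (1) over one factor at a time. The procedure of [18] is different, since it normalizes each factor after updating it. Our results do not contradict the theorems of [18]. They show that the difference between that procedure and (1) matters statistically.

## 4 Assumptions for the analysis

The upper bounds need two conditions, both taken from [18].

**Assumption 1** (Boundedness). *The RKHSs are separable and have bounded measurable kernels. The noise is i.i.d., centered and independent of the inputs, with variance $\sigma^2>0$ and $|\epsilon_i|\le L$.*

**Assumption 2** (Complexity). *For some $0<s<1$, the $i$th entropy number of the unit ball of each $\mathcal H_{r,k}$ in $L_2(P_k)$ is $O(i^{-1/(2s)})$.*

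The upper bounds require neither incoherence nor independence of the modes. For the lower bounds, some mode must really have complexity $s$. A *Sobolev mode* has the uniform law on $\mathbb T^p=\mathbb R^p/\mathbb Z^p$ and the RKHS $\mathcal H$ with norm

$$\|u\|_{\mathcal H}^2=\sum_{j\in\mathbb Z^p}(1\vee|j|)^{2\alpha}|\hat u(j)|^2,\qquad \alpha>p/2 .$$

A *finite mode* is a finite set with positive masses and a strictly positive definite kernel.

**Assumption 3** (Sobolev setting). *The law $P$ is a product measure, and $\mathcal H_{r,k}$ does not depend on $r$. The first mode is a Sobolev mode. Every other mode is finite, or is a Sobolev mode with the same $p$ and $\alpha$.*

Under Assumption 3, Assumption 2 holds with $s=p/(2\alpha)$, and we use this value. Define

$$\delta_n=n^{-\frac1{1+s}},\qquad \kappa=\frac{sK}{1+s},\qquad \gamma_n=\max\{\delta_n,\,n^{-\frac1{sK}}\}.$$

Thus $\delta_n$ is the minimax rate for regular noise laws [17, 9], and $\kappa>1$ means $K>1+1/s$.

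A statement holds *with high probability* if, for every $\omega>0$, it holds with probability at least $1-\omega$ for all large $n$. Its constants may depend on $\omega,d,K,B$, the kernels and the distributions. They do not depend on $n$ or $\lambda$, nor on $f^*$ unless we say so.

## 5 Statistical performance of global and local minimizers

All proofs are in the supplementary material.

### 5.1 Global minimizers

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with high probability for some constants $A,C$. For all $f^*\in\mathcal F(B)$ and all $\lambda\ge A\gamma_n$, every global minimizer $\theta$ of $F_\lambda$ satisfies*
$$\|f_\theta-f^*\|_{L_2}^2\le C\lambda .$$
*If the penalty is replaced by $\sum_{r,k}\|f_{(r,k)}\|_{\mathcal H_{r,k}}^q$ with $q\ge2\kappa$, the same bound holds for all $\lambda\ge A\delta_n$.*

The next theorem shows that $\gamma_n$ cannot be improved. Let

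$$\mathcal R_n(f^*)=\inf\big\{\|f_\theta-f^*\|_{L_2}^2:\ \lambda>0,\ \theta\in\operatorname{argmin}F_\lambda\big\}.$$

The infimum is taken after the data are drawn. A lower bound on $\mathcal R_n$ therefore applies to cross validation and to every other way of choosing $\lambda$.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and $K>1+1/s$. With high probability, the following hold for some $a,c>0$.*

*(a) For all $f^*\in\mathcal F(B)$ and $\lambda>0$, every global minimizer satisfies either $\|f_\theta-f^*\|_{L_2}^2\ge c$, or both $\lambda\ge a\gamma_n$ and $J(\theta)<3B$.*

*(b) For a deterministic sequence of rank-one functions $f_n^*\in\mathcal F(B)$ converging uniformly to a positive constant,*
$$\mathcal R_n(f_n^*)\ge c\,n^{-\frac1{sK}} .$$

*(c) If $K>2(1+1/s)$, then for every fixed nonzero $f^*\in\mathcal F(B)$,*
$$\mathcal R_n(f^*)\ge c(f^*)\,n^{-\frac2{sK}}\gg\delta_n .$$

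Part (c) shows that for large $K$ the loss occurs at every nonzero truth, however smooth. A separate parameter $\lambda_k$ for each mode does not help, since rescaling replaces these parameters by their geometric mean. By Theorem 1, raising the factor norms to the power $q=K$ always restores the minimax rate.

The matrix case $K=2$ is never affected. Example 1 is affected whenever $\alpha<p$. For $p=\alpha=1$ and $K=6$, the rate is $n^{-1/3}$ instead of $n^{-2/3}$.

### 5.2 Local minimizers

Define the basin

$$\mathcal B_\lambda=\{\theta:\ F_\lambda(\theta)\le\|\epsilon\|_n^2+\lambda B,\ J(\theta)<3B\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $K$, the following hold with high probability for some $A,C$, all $f^*\in\mathcal F(B)$ and all $\lambda\ge A\delta_n$.*

*(a) Every $\theta\in\mathcal B_\lambda$ satisfies $\|f_\theta-f^*\|_{L_2}^2\le C\lambda$.*

*(b) The basin contains a local minimizer of $F_\lambda$. It also contains every $\theta$ with $J(\theta)\le B/2$ and $\|f_\theta-f^*\|_{L_2}^2\le B\delta_n$.*

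*(c) Neither exact alternating minimization nor any continuous descent path can leave the basin.*

*If in addition Assumption 3 holds and $A\delta_n\le\lambda=o(\gamma_n)$, then $F_\lambda=\sigma^2+o_p(1)$ throughout $\mathcal B_\lambda$, whereas $\min F_\lambda=o_p(1)$.*

In the last case, the good estimator misses the optimal objective value by the entire noise variance. The condition $\lambda\gtrsim\delta_n$ is necessary, and in the simplest instance we can give the exact constant. Put

$$c_s=\int_{\mathbb R^p}\frac{dt}{1+|t|^{2\alpha}},\qquad\lambda_n^*=\Big(\frac{s^2c_s\sigma^2}{n}\Big)^{\frac1{1+s}} .$$

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, all modes are Sobolev, $d=1$, $f^*\equiv1$ and $K>1+1/s$.*

*(a) Fix $A>1$ and let $\lambda=A\lambda_n^*$. With probability tending to one, $F_\lambda$ has a local minimizer with $\|f_\theta-f^*\|_{L_2}^2=O_p(\delta_n)$ and $\|f_\theta-f^*\|_\infty=o_p(1)$.*

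*(b) Fix $0<A<1$ and any sequence $\eta_n\to0$. With probability tending to one, there is no $\lambda\in(0,A\lambda_n^*]$ for which $F_\lambda$ has a local minimizer with $\|f_\theta-f^*\|_\infty\le\eta_n$.*

In kernel ridge regression, changing $\lambda$ by a constant factor changes the risk by at most a constant factor. Here an arbitrarily small relative change destroys uniform consistency.

The mechanism is as follows. By rescaling the factors, (1) gives each mode its own ridge parameter $\mu_k$, subject only to $\prod_k\mu_k=\lambda^K$. Writing $\mu_k=\lambda_n^*e^{t_k}$, the objective near the truth is approximately

$$\|\epsilon\|_n^2+\lambda_n^*\sum_{k=1}^K\big(e^{t_k}-s^{-2}e^{-st_k}\big).$$

The summand is convex only for $t_k\ge0$. Below $\lambda_n^*$, the objective therefore gains by removing regularization from one mode. The other modes pay a cost of order $\mu_1^{-1/(K-1)}$, which cannot offset a gain of order $\mu_1^{-s}$ when $s(K-1)>1$.

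## 6 Relation to existing works

Minimax rates for this model were obtained for a Gaussian process estimator [9] and for a constrained alternating procedure [18]. Related models and algorithms appear in [7, 15, 11]. To our knowledge, the rate of the minimizer of (1) has not been determined before. Penalized regression in a tensor product of Sobolev spaces attains $\delta_n$ up to logarithms [12]. By Theorem 2, solving (1) exactly can thus be polynomially worse than ignoring the low-rank structure.

The closest upper bound is van de Geer's theorem on penalties of the form $\|f\|^v$ [19, Theorem 10.2], which requires $v>2s/(1+s)$. In view of (2), the case $K<1+1/s$ of Theorem 1 is essentially her result, and our basic inequality follows her method. Our contribution concerns the other side of this condition: the exact rate, the failure of every tuning, and the survival and disappearance of local minimizers. The jump in Theorem 2(a) is analogous to the minimal penalty phenomenon of Birgé and Massart [2].

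Overfitting with nearly minimal Sobolev norm is known to be inconsistent [14, 4, 5, 10], and we borrow the use of bumps at isolated points from these works. Their theorems do not apply directly here, because a minimizer of (1) need not nearly minimize a Sobolev norm on the full input space. Lemma A.1 uses stationarity and bounded rank instead.

For deep networks with weight decay, Jacot [8] showed that global minimizers of excessive depth underestimate the rank, and observed that gradient descent avoids them. Ziyin et al. [21] analyzed the collapse of deep linear networks to zero under strong weight decay. The transition in Theorem 4 occurs under weak regularization and is driven by the noise. Finally, results such as [13] show that local optima of certain non-convex estimators are as good as global ones. In our problem a local optimum is better by a power of $n$.

## 7 Conclusion

The global minimizer of (1) is minimax optimal exactly up to order $1+1/s$. At higher orders, one can stay in a local basin or strengthen the penalty.

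Our results concern fixed $d$ and $K$, and the lower bounds concern periodic Sobolev kernels. We do not give a method for finding the basin. Extending Theorem 4 to general true functions, and its part (b) to the $L_2$-norm, remains open.

---

# Supplementary material

## A Proofs of the theorems

The theorems are proved first, followed by the lemmas they use.

### A.1 Analysis of the level sets

Write $g=f_\theta-f^*$ and $J=J(\theta)$. Lemma A.4 and Young's inequality give, with high probability, for all $\theta$ and $\lambda$,

$$F_\lambda(\theta)\ge\|\epsilon\|_n^2+\tfrac12\|g\|_n^2+\lambda J-C_0\delta_n(J+B)^\kappa. \tag{S-1}$$

Let $\mathcal S_\lambda=\{F_\lambda\le\|\epsilon\|_n^2+\lambda B\}$. This set contains a representation of $f^*$ with $J\le B$, and hence every global minimizer. If $\theta\in\mathcal S_\lambda$ and $J\le3B$, then (S-1) and Lemma A.4 give

$$\|g\|_n^2+\|g\|_{L_2}^2\le C(\lambda+\delta_n). \tag{S-2}$$

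If $\theta\in\mathcal S_\lambda$ and $J\ge3B$, then $J-B\ge(J+B)/2$, and (S-1) gives

$$\lambda\le2C_0\delta_n(J+B)^{\kappa-1}. \tag{S-3}$$

For $\kappa>1$ this bounds $J+B$ from below. Since then $\gamma_n^\kappa=\delta_n$, we obtain

$$\|y-f_\theta\|_n^2\le\|\epsilon\|_n^2-\tfrac\lambda2(J+B)\le\|\epsilon\|_n^2-c_0(\lambda/\gamma_n)^{\frac\kappa{\kappa-1}}. \tag{S-4}$$

*Proof of Theorem 1.* Let $\lambda\ge A\gamma_n$ with $A$ large. The case $J\ge3B$ is excluded by (S-3) if $\kappa\le1$. If $\kappa>1$, it is excluded by (S-4), whose right side would be negative. So (S-2) applies.

For the penalty $J_q=\sum_{r,k}\|f_{(r,k)}\|^q$, we have $J\le dKJ_q^{2/q}$, and the truth has $J_q\le B_q:=dKB^{q/2}$. Hence (S-1) holds with $J_q$, $B_q$ and the exponent $2\kappa/q\le1$. The same argument applies. ∎

Under Assumption 3 we also need an upper bound on the minimum. Let $Y$ be a constant with $|y_i|\le Y$, and let $\xi>0$. Apply Lemma A.5(i) to the values $y_i$ in the first mode. Multiply the resulting function by the constant $1$ in the other modes, and set the other $d-1$ components to zero. Balancing the norms as in (2) gives, with high probability,

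$$\min F_\lambda\le\xi Y^2+C_\xi\lambda n^{\frac1{sK}}. \tag{S-5}$$

*Proof of Theorem 2.* (a) Choose $\xi$ and then $a$ so that (S-5) is at most $\sigma^2/2$ for $\lambda<a\gamma_n$. For such $\lambda$ and large $n$, the training error is at most $\|\epsilon\|_n^2-\sigma^2/4$. If $\lambda\ge a\gamma_n$ and $J\ge3B$, then (S-4) also puts the training error a constant below $\|\epsilon\|_n^2$. In both cases Lemma A.1 gives $\|g\|_{L_2}^2\ge c$.

For (b) and (c) we may therefore assume $\lambda\ge a\gamma_n$ and $J<3B$. By (S-2), $\|g\|_n^2\le C\lambda$.

(b) Let $\eta\in(0,1)$ be a small constant. For large $n$, choose $j\ne0$ with $\varrho:=|j|^{-2\alpha}\in[\eta\gamma_n/2,\eta\gamma_n]$. Put

$$\phi(x)=\sqrt{2\varrho}\cos(2\pi j\cdot x^{(1)}),\qquad f_n^*=v(1+\phi).$$

Here $\|\phi\|_{\mathcal H}=1$, so a fixed small $v>0$ ensures $f_n^*\in\mathcal F(B)$. Let $w_r=\prod_{k\ge2}f_{(r,k)}$. Stationarity in the direction $\phi$ gives

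$$\lambda\langle f_{(r,1)},\phi\rangle_{\mathcal H}=\langle\epsilon-g,\phi w_r\rangle_n .$$

We have $\|\phi w_r\|_n\le C\sqrt\varrho$ and $\phi w_r\in\mathcal F(3B+1)$. Lemma A.4 therefore yields

$$|\langle f_{(r,1)},\phi\rangle_{\mathcal H}|\le C\sqrt{\varrho/\lambda}+\frac{C\varrho^{(1-s)/2}}{\lambda\sqrt n}\le C\sqrt\eta+C(\delta_n/\gamma_n)^{\frac{1+s}2},$$

with $C$ independent of $\eta$. For small $\eta$ and large $n$, it follows that

$$\langle f_n^*-f_\theta,\phi\rangle_{L_2}=\varrho\Big(v-\sum_r\langle f_{(r,1)},\phi\rangle_{\mathcal H}\int w_r\,dP\Big)\ge\varrho v/2 .$$

Since $\|\phi\|_{L_2}^2=\varrho$, we get $\|g\|_{L_2}^2\ge\varrho v^2/4\ge c\gamma_n$.

(c) We may assume $\|g\|_{L_2}\le\|f^*\|_{L_2}/2$, which forces $J\ge c(f^*)>0$. Stationarity along $t\mapsto t\theta$ and Lemma A.4 give

$$\lambda J=K\langle\epsilon-g,f_\theta\rangle_n\le Cn^{-1/2}+C\|g\|_n\le C\sqrt{\delta_n}+C\|g\|_{L_2}.$$

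For $\kappa>2$ we have $\sqrt{\delta_n}=o(\gamma_n)$. Hence $\|g\|_{L_2}\ge c'(f^*)\gamma_n$. ∎

*Proof of Theorem 3.* Part (a) is (S-2). For large $A$, (S-3) shows that no point of $\mathcal S_\lambda$ has $J=3B$.

A minimizer of $F_\lambda$ on the weakly compact set $\{J\le3B\}$ lies in $\mathcal S_\lambda$. It is thus an interior point, and so a local minimizer. For $\theta$ as in the second claim of (b), Lemma A.4 gives $F_\lambda(\theta)\le\|\epsilon\|_n^2+C\delta_n+\lambda B/2$. This proves (b) for large $A$.

A continuous path within $\mathcal S_\lambda$ cannot cross $\{J=3B\}$. The segment joining two consecutive alternating iterates lies in $\mathcal S_\lambda$, because $F_\lambda$ is convex in each factor. This proves (c).

The final statement follows from the definition of $\mathcal B_\lambda$, from (S-1), and from (S-5) with $\xi$ arbitrarily small. ∎

### A.2 Analysis of the critical regularization level

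Here $f^*\equiv1$ and $d=1$. Note that $\|1\|_{\mathcal H}=1$ and $\langle1,h\rangle_{\mathcal H}=\int h$. Define

$$\nu(\mu)=\frac{c_s\sigma^2\mu^{-s}}n,\qquad z(\mu)=\frac{s^2\nu(\mu)}\mu=\Big(\frac{\lambda_n^*}\mu\Big)^{1+s},\qquad\psi(\mu)=\mu-\nu(\mu).$$

For a function $h$ of a given mode $k$ and a vector $\zeta\in\mathbb R^n$, put

$$\|h\|_{n,\mu}^2=\|h\|_n^2+\mu\|h\|_{\mathcal H}^2,\qquad|\zeta|_\mu=\sup_{\|h\|_{n,\mu}\le1}\langle\zeta,h\rangle_n .$$

Let $\Phi$ be the canonical feature map of $\mathcal H$. For a weight function $w$, let
$$S_w=\frac1n\sum_iw(x_i)^2\,\Phi(x_i^{(k)})\otimes\Phi(x_i^{(k)}).$$

Fix $\omega>0$. We work on events $\mathcal E_n$, of probability at least $1-\omega$ for large $n$, on which the lemmas below hold. On these events, terms that tend to zero in probability are bounded by deterministic null sequences. By Chebyshev's inequality we may also require, in every mode,

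$$\|\epsilon\|_n^2=\sigma^2+o(1),\qquad|P_n\epsilon|\le Cn^{-1/2},\qquad\Big|P_nh-\int h\Big|\le Cn^{-1/2}\|h\|_{\mathcal H}\quad(h\in\mathcal H). \tag{S-6}$$

The symbols $O$ and $o$ refer to an arbitrary sequence of samples from these events. It suffices to prove each assertion for all large $n$ along every such sequence.

*Proof of Theorem 4(a).* Choose $\varepsilon\in(0,1)$ so small that $Aa_k^2>1$ for all $k$ whenever $|a_k-1|\le\varepsilon$ for $k\ge2$ and $a_1=1/\prod_{k\ge2}a_k$. Let $(f_k)$ minimize $F_\lambda$ on the weakly compact set

$$\mathcal U=\Big\{\|f_k\|_{\mathcal H}\le2+1/s\ \ (k\ge1),\quad\Big|\int f_k-1\Big|\le\varepsilon\ \ (k\ge2)\Big\}.$$

We show that this minimizer is interior.

Put $a_k=\int f_k$ for $k\ge2$, and define $a_1$ as above. Write $f_k=a_k(1+h_k)$ and $\mu_k=\lambda a_k^2$, so that $\int h_k=0$ for $k\ge2$. Comparison with $(1,\dots,1)$, together with (S-1) and Lemma A.4, gives $\|\prod_kf_k-1\|_{L_2}^2=O(\delta_n)$.

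Integrating $\prod_kf_k-1$ over all modes but the first gives $h_1$. Integrating over all modes but $k\ge2$ gives $(1+h_k)(1+\int h_1)-1$. Hence $\|h_k\|_{L_2}^2=O(\delta_n)$ for all $k$, and each $h_k$ is small in the sense of Lemma A.3. Expanding the product and applying that lemma gives

$$F_\lambda=\|\epsilon\|_n^2+\sum_k\big[\mu_k+\|h_k\|_{n,\mu_k}^2-2\langle\epsilon,h_k\rangle_n\big]+o(\delta_n). \tag{S-7}$$

The same expansion holds for any small $h_k$ with $\int h_k=o(\sqrt{\delta_n})$ for $k\ge2$.

Let $h_k^\circ$ minimize $\|h\|_{n,\lambda}^2-2\langle\epsilon,h\rangle_n$ in mode $k$. By Lemma A.6(i),
$$\|h_k^\circ\|_{n,\lambda}^2=|\epsilon|_\lambda^2\sim\nu(\lambda).$$
Since $\nu(\lambda)/\lambda=A^{-1-s}s^{-2}$, the function $h_k^\circ$ is small, and eventually $\|h_k^\circ\|_{\mathcal H}\le1/s$. Its normal equation tested against $1$ reads $P_nh_k^\circ+\lambda\int h_k^\circ=P_n\epsilon$. By (S-6), $\int h_k^\circ=o(\sqrt{\delta_n})$.

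Thus $(1+h_k^\circ)_k$ lies in $\mathcal U$ and has value $\|\epsilon\|_n^2+K\psi(\lambda)+o(\delta_n)$. Compare this value with (S-7), using $\langle\epsilon,h_k\rangle_n\le|\epsilon|_{\mu_k}\|h_k\|_{n,\mu_k}$. We obtain

$$\Big[\sum_k\psi(\mu_k)-K\psi(\lambda)\Big]+\sum_k\big(\|h_k\|_{n,\mu_k}-|\epsilon|_{\mu_k}\big)^2\le o(\delta_n).$$

The function $\psi(\lambda_n^*e^t)/\lambda_n^*=e^t-s^{-2}e^{-st}$ is strictly convex for $t>0$. The numbers $\log(\mu_k/\lambda_n^*)$ lie in a compact subset of $(0,\infty)$ and have mean $\log A$. So the bracket is nonnegative, and the inequality forces $a_k\to1$.

It also forces $\|h_k\|_{n,\mu_k}^2\sim\nu(\lambda)$, so $\limsup\|f_k\|_{\mathcal H}\le1+1/s$. The minimizer is therefore interior. Uniform consistency follows from Lemma A.3. ∎

*Proof of Theorem 4(b).* We may assume $\eta_n\ge1/\log n$. We use Lemmas A.2 and A.6 with $\bar\eta_n=\eta_n^{s/2}$. Suppose that, along a subsequence, $(f_k)$ is a local minimizer with $\lambda\le A\lambda_n^*$ and $\|\prod_kf_k-1\|_\infty\le\eta_n$.

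*(1) First-order conditions.* Integrating out all modes but one shows that $f_k=a_ku_k$, with $\prod_ka_k=1$ and $\|u_k-1\|_\infty=O(\eta_n)$. Put

$$\mu_k=\lambda a_k^2,\qquad w_k=\prod_{l\ne k}u_l,\qquad w_{kl}=\prod_{m\ne k,l}u_m,\qquad e=y-\prod_ku_k .$$

Then $\prod_k\mu_k=\lambda^K$ and $e_i=\epsilon_i+O(\eta_n)$. Stationarity gives

$$\mu_k\langle u_k,h\rangle_{\mathcal H}=\langle e,w_kh\rangle_n\qquad(h\in\mathcal H). \tag{S-8}$$

Thus $u_k$ minimizes $\|y-w_ku\|_n^2+\mu_k\|u\|_{\mathcal H}^2$. Taking $h=u_k$ shows that

$$\Lambda:=\mu_k\|u_k\|_{\mathcal H}^2=\Big\langle e,\prod_lu_l\Big\rangle_n=O(\eta_n)$$

does not depend on $k$. Relabel the modes so that $\mu_1=\min_k\mu_k\le\lambda$.

*(2) A priori bounds.* Let $b$ be given by Lemma A.5(i) for the values $\epsilon_i$, with $\xi=\sigma^2/(4L^2)$. By (S-8),

$$\sigma^2/2\le\langle e,w_1b\rangle_n\le\mu_1\|u_1\|_{\mathcal H}\|b\|_{\mathcal H}\le C(\mu_1\Lambda n^{1/s})^{1/2}.$$

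Hence $\nu(\mu_1)\le C\Lambda^s\le\bar\eta_n/2$.

Since $\mu_1\|u_l\|_{\mathcal H}^2\le\Lambda$ for all $l$, Lemma A.2 applies to mode $1$ with $M=1\vee(\Lambda/\nu(\mu_1))$. It gives $M=O(M^s)$, so $M=O(1)$. Therefore (S-10) holds for mode $1$.

*(3) Second variation.* For real $\beta_k$ with $\sum_k\beta_k=0$ and for $g_k\in\mathcal H$, consider the curve
$$f_k(t)=a_ke^{t\beta_k/2}(u_k+tg_k).$$
The coefficient of $t^2$ in $F_\lambda$ along this curve must be nonnegative. It equals

$$Q=\sum_k\Big[\langle g_k,(S_{w_k}+\mu_k)g_k\rangle_{\mathcal H}+2\beta_k\mu_k\langle u_k,g_k\rangle_{\mathcal H}+\frac{\beta_k^2\Lambda}2\Big]+\sum_{k\ne l}\langle w_kw_l-ew_{kl},\,g_kg_l\rangle_n .$$

Let $g_k^\circ=-\beta_k\mu_k(S_{w_k}+\mu_k)^{-1}u_k$. If (S-10) holds for mode $k$, the $k$th bracket at $g_k=g_k^\circ$ is

$$\frac{\beta_k^2\Lambda}2\Big(\frac{s(1-z(\mu_k))}{s+z(\mu_k)}+o(1)\Big). \tag{S-9}$$

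Pass to a subsequence along which $z(\mu_k)\to z_k\in[0,\infty]$. Since $\prod_kz(\mu_k)\ge A^{-K(1+s)}>1$, we have $z_1=\max_kz_k>1$. Let
$$\beta^\circ=\Big(1,-\frac1{K-1},\dots,-\frac1{K-1}\Big).$$

*(4) The case $z_1=\infty$.* Take $\beta=\beta^\circ$, $g_1=g_1^\circ$ and $g_k=0$ for $k\ge2$. The cross terms vanish, and
$$2Q/\Lambda\to-s+\frac1{K-1}<0.$$
This is a contradiction.

*(5) The case $z_1<\infty$.* Now every $z_k$ lies in $(0,\infty)$, and $\mu_k\asymp\nu(\mu_k)\asymp\Lambda\asymp\delta_n$. So (S-10) holds for every mode.

Take $g_k=g_k^\circ$ for all $k$. We have $\|g_k\|_{\mathcal H}\le|\beta_k|\|u_k\|_{\mathcal H}=O(1)$ and $\|w_kg_k\|_n^2\le\beta_k^2\Lambda$, so $g_k$ is small. Testing its defining equation against $1$ gives $P_n(w_k^2g_k)=O(\delta_n)$. Since $w_k\to1$ uniformly, (S-6) gives $\int g_k=o(\sqrt{\delta_n})$.

Moreover, $w_kw_l-ew_{kl}=1-\epsilon+o(1)$ uniformly over the sample. By Lemma A.3, the cross terms in $Q$ are $o(\delta_n)$. Thus (S-9) gives

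$$\sum_k\beta_k^2\,\frac{1-z_k}{s+z_k}\ge0\qquad\text{whenever }\sum_k\beta_k=0 .$$

Taking $\beta$ supported on $\{1,k\}$ shows that $z_k<1$ for every $k\ge2$.

By (S-10), $s\Lambda/\lambda_n^*\to q(z_k)$ for each $k$, where $q(z)=z^{-1/(1+s)}(s+z)$. The function $q$ is strictly decreasing on $(0,1]$. Hence $z_2=\dots=z_K$ and $q(z_2)=q(z_1)$. With $t=(\log z_1)/(1+s)>0$, we have

$$q(1/z_1)-q(z_1)=2s\sinh t-2\sinh(st)>0,$$

so $z_2>1/z_1$. Taking $\beta=\beta^\circ$ now gives

$$0\le\frac{1-z_1}{s+z_1}+\frac1{K-1}\cdot\frac{1-z_2}{s+z_2}<(z_1-1)\Big(\frac1{(K-1)(sz_1+1)}-\frac1{s+z_1}\Big).$$

The right side is negative, because $(K-1)s>1$ and $K-1>s$. This contradiction completes the proof. ∎

### A.3 Key lemmas

Let $\mathcal V_k$ be the span of the kernel sections of mode $k$ at $x_1^{(k)},\dots,x_n^{(k)}$.

**Lemma A.1.** *Under Assumptions 1 and 3, let $c_1>0$. With high probability, the following holds for some $c>0$. For all $f^*\in\mathcal F(B)$ and $\lambda>0$, every stationary point of $F_\lambda$ with $\|y-f_\theta\|_n^2\le\|\epsilon\|_n^2-c_1$ satisfies $\|f_\theta-f^*\|_{L_2}\ge c$.*

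*Proof.* Stationarity implies $f_{(r,k)}\in\mathcal V_k$. Form $\tilde f$ by projecting each factor of $f^*$ orthogonally onto $\mathcal V_k$ in its RKHS. Then $\tilde f\in\mathcal F(B)$, and $\tilde f$ agrees with $f^*$ on the sample. Lemma A.4 gives $\|\tilde f-f^*\|_{L_2}^2\le C\delta_n$.

The function $g=f_\theta-\tilde f$ lies in $\bigotimes_kU_k$, for subspaces $U_k\subset\mathcal V_k$ of dimension at most $2d$. Let $\ell_k$ be the sum of the squares of an $L_2(P_k)$-orthonormal basis of $U_k$. Since $P$ is a product measure, the Cauchy–Schwarz inequality gives

$$g(x)^2\le\|g\|_{L_2}^2\prod_k\ell_k(x^{(k)}).$$

Let $I$ be as in Lemma A.5. Then $\sum_{i\in I}\ell_k(x_i^{(k)})\le C_\xi n$. For a Sobolev mode this is Lemma A.5(ii), and for a finite mode $\ell_k$ is bounded by a constant. By Markov's inequality, all but $2\xi n$ indices satisfy $|g(x_i)|\le C_\xi'\|g\|_{L_2}$. Keeping only these indices, we get

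$$\|y-f_\theta\|_n^2\ge\|\epsilon\|_n^2-2\xi L^2-2LC_\xi'\|g\|_{L_2}.$$

Take $\xi=c_1/(4L^2)$ and use $\delta_n\to0$. ∎

The next two lemmas use the setting and conventions of Section A.2.

**Lemma A.2.** *Let $\bar\eta_n$ be as in Lemma A.6, and let $\mu=O(\delta_n)$ satisfy $\nu(\mu)\le\bar\eta_n/2$. Let $w=\prod_{l\ne k}u_l$, where $\|u_l-1\|_\infty\le\bar\eta_n$ and $\mu\|u_l\|_{\mathcal H}^2\le M\nu(\mu)$ for some $M=M_n\ge1$. Let $u$ minimize $\|y-wu\|_n^2+\mu\|u\|_{\mathcal H}^2$ in mode $k$. Then $\mu\|u\|_{\mathcal H}^2=O(M^s\nu(\mu))$. If $M=O(1)$, then*

$$\mu\|u\|_{\mathcal H}^2=\mu+(s+o(1))\nu(\mu),\qquad2\mu^2\langle u,(S_w+\mu)^{-1}u\rangle_{\mathcal H}=(s(1+s)+o(1))\nu(\mu). \tag{S-10}$$

*Proof.* Take $c_w$ and $\zeta_w$ from Lemma A.6, and write $u=c_w+h$. The objective becomes

$$\|y-c_ww\|_n^2+\mu c_w^2-2\ell(h)+\|wh\|_n^2+\mu\|h\|_{\mathcal H}^2,\qquad\ell(h)=\langle\epsilon+\zeta_w,h\rangle_n-\mu c_w\int h .$$

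Its quadratic part is $(1+o(1))\|h\|_{n,\mu}^2$, uniformly in $h$, and $c_w\to1$. We have $\mu=O(\nu(\mu))$, and (S-6) gives $\mu|\int h|\le o(\sqrt\mu)\|h\|_{n,\mu}$. By Lemma A.6, the dual norm of $\ell$ is therefore
$$(1+o(M^{s/2}))\sqrt{\nu(\mu)}.$$
This bounds the minimizing $h$ and proves the first claim.

Now let $M=O(1)$. Let $V(\mu)$ be the minimum value, with $w$ held fixed. The same calculation at $t\mu$ shows that, uniformly for $t\in[1/2,2]$,

$$\varphi_n(t):=\frac{V(t\mu)-\|y-c_ww\|_n^2-t\mu}{\nu(\mu)}\to-t^{-s}.$$

Differentiating the ridge solution gives

$$V'=\|u\|_{\mathcal H}^2,\qquad V''=-2\langle u,(S_w+\mu)^{-1}u\rangle_{\mathcal H},\qquad V'''=6\|(S_w+\mu)^{-1}u\|_{\mathcal H}^2.$$

So $\varphi_n$ is concave and $\varphi_n'$ is convex. When convex or concave functions converge to a differentiable limit, their derivatives converge at interior points. Applying this twice gives $\varphi_n'(1)\to s$ and $\varphi_n''(1)\to-s(1+s)$, which is (S-10). ∎

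**Lemma A.3.** *Call a sequence $h\in\mathcal H$ small if $\|h\|_{\mathcal H}=O(1)$ and $\|h\|_n^2=O(\delta_n)$. The empirical norm may equivalently be replaced by the $L_2$-norm. For small functions $h_k$ of distinct modes, $\|h_k\|_\infty=o(1)$ and*

$$\langle h_k,h_l\rangle_n=\int h_k\int h_l+o(\delta_n)\quad(k\ne l),\qquad\Big\langle\epsilon,\prod_{k\in D}h_k\Big\rangle_n=o(\delta_n)\quad(|D|\ge2).$$

*Proof.* The equivalence follows from Lemma A.4. Uniform convergence follows from the compact embedding $\mathcal H\subset C(\mathbb T^p)$. Hence $\|\prod_{k\in D}h_k\|_n=o(\sqrt{\delta_n})$, and Lemma A.4 gives the last claim.

With $T$ and $N$ as in the proof of Lemma A.6, put $\Psi=(T+\delta_n)^{-1/2}\Phi$. Then
$$h_k(x)=\langle(T+\delta_n)^{1/2}h_k,\Psi(x)\rangle_{\mathcal H},\qquad\|(T+\delta_n)^{1/2}h_k\|_{\mathcal H}^2=O(\delta_n).$$
The remaining claim follows from the independence of the modes and the bound

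$$\mathrm E\big\|(P_n-P)[\Psi(x^{(k)})\otimes\Psi(x^{(l)})]\big\|_{\rm HS}^2\le N(\delta_n)^2/n=O\big(n^{-\frac{1-s}{1+s}}\big).\qquad∎$$

### A.4 Technical lemmas

**Lemma A.4.** *Under Assumptions 1 and 2, the following hold with high probability, for all $M>0$ and all differences $g$ of two elements of $\mathcal F(M)$:*

$$|\langle\epsilon,g\rangle_n|\le Cn^{-1/2}\|g\|_n^{1-s}M^{sK/2},$$
$$\|g\|_{L_2}^2\le2\|g\|_n^2+CM^K\delta_n,\qquad\|g\|_n^2\le2\|g\|_{L_2}^2+CM^K\delta_n .$$

*Proof.* By homogeneity, it suffices to treat $\mathcal G=\mathcal F(1)-\mathcal F(1)$. This class is uniformly bounded and star-shaped.

We first bound its empirical entropy. For an RKHS and any probability measure, entropy numbers at most $Wi^{-1/(2s)}$ are equivalent to covariance eigenvalues at most $W^2i^{-1/s}$, up to constants depending only on $s$ [17, Theorem 15].

Fix one RKHS, with feature map $\Phi$. Let $\Pi_m$ project onto the orthogonal complement of its top $m$ population eigenvectors. Then $\mathrm E\|\Pi_m\Phi\|^2\le t_m:=Cm^{1-1/s}$. The independent variables

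$$U_i=\min\{1,\ m\|\Pi_m\Phi(x_i^{(k)})\|^2/(nt_m)\}$$

lie in $[0,1]$ and satisfy $\sum_i\mathrm EU_i\le m$. Hence $\mathrm E\exp(\sum_iU_i)\le e^{2m}$. For an integer $D\ge3$, with probability at least $1-2e^{2-D}$, we have $\sum_iU_i\le Dm$ for all $m\ge1$.

On this event, remove the top $m$ eigenvectors and the at most $Dm$ feature vectors with $U_i=1$. The empirical covariance compressed to their orthogonal complement has trace at most $Dt_m$. By interlacing, its uncompressed $(D+2)m$th eigenvalue is at most $Dt_m/m$. So the $j$th empirical eigenvalue is at most $CD^{1+1/s}j^{-1/s}$ for every $j$.

On $\{J\le1\}$ we have $\|f_\theta-f_{\theta'}\|_n\le C\sum_{r,k}\|f_{(r,k)}-f'_{(r,k)}\|_n$. Hence the entropy numbers of $\mathcal G$ in $L_2(P_n)$ are at most $Wi^{-1/(2s)}$, for a random $W$ with $\mathrm EW\le C$.

We now apply three standard results.

- For a bounded class with empirical log-covering numbers $O(t^{-2s})$ and sub-Gaussian noise, $\sup_g\sqrt n|\langle\epsilon,g\rangle_n|/\|g\|_n^{1-s}$ has a sub-Gaussian tail [19, Lemma 8.4]. Conditioning on the inputs gives the first claim.
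- The bound on the expected entropy numbers implies that $\{g\in\mathcal G:\|g\|_{L_2}\le t\}$ has Rademacher complexity at most $C(t^{1-s}n^{-1/2}+\delta_n)$ [16, Theorem 7.16].
- If a star-shaped class is bounded by $b$ and this complexity is at most $t^2/b$, then $|\|g\|_n^2-\|g\|_{L_2}^2|\le(\|g\|_{L_2}^2+t^2)/2$ for all $g$, with probability at least $1-Ce^{-cnt^2/b^2}$ [20, Theorem 14.1].

Taking $t^2=C\delta_n$ with $C$ large gives the other two claims. ∎

**Lemma A.5.** *Under Assumption 3, let $\xi>0$. With high probability there is a set $I$ of at least $(1-\xi)n$ indices with the following properties in every Sobolev mode $k$.*

*(i) For any values $|v_i|\le Y$, some $b\in\mathcal H$ satisfies $b(x_i^{(k)})=v_i1\{i\in I\}$ for all $i$, and $\|b\|_{\mathcal H}^2\le C_\xi Y^2n^{1/s}$.*

*(ii) Every $g\in\mathcal V_k$ satisfies $\frac1n\sum_{i\in I}g(x_i^{(k)})^2\le C_\xi\|g\|_{L_2}^2$.*

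*Proof.* Put $\tau=(\eta/n)^{1/p}$. Let $I$ consist of the indices whose coordinate, in every Sobolev mode, is at distance more than $2\tau$ from all the other sample coordinates. Each index fails with probability at most $C\eta$. For a small constant $\eta$, Markov's inequality gives the bound on $|I|$.

We drop the superscript $(k)$. Fix a smooth function $\chi$ that is supported in the open unit ball and equals $1$ near $0$.

(i) Take $b=\sum_{i\in I}v_i\chi((\cdot-x_i)/\tau)$. The supports are disjoint, so $\|b\|_{H^m}^2\le C_mY^2n\tau^{p-2m}$ for every integer $m\ge0$. Hölder's inequality in the Fourier domain gives $\|b\|_{\mathcal H}^2\le CY^2n\tau^{p-2\alpha}=C_\xi Y^2n^{1/s}$.

(ii) For a signed measure $\mathsf m$ on the sample points, we have $\hat g(j)=(1\vee|j|)^{-2\alpha}\hat{\mathsf m}(j)$.

Let $a$ be a smooth radial function on $\mathbb R^p$ with $a(t)=|t|^{-2\alpha}$ for $|t|\ge1$. Its inverse Fourier transform $\check a$ is continuous, and integration by parts shows that $(1-\chi)\check a$ is a Schwartz function. Hence $\Gamma=\chi\cdot(\check a-\check a(0))$ vanishes at $0$ and outside the unit ball, and $\hat\Gamma-a$ is a Schwartz function.

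Put $\Gamma_\tau=\tau^{2\alpha-p}\Gamma(\cdot/\tau)$ and $G=g-\Gamma_\tau*\mathsf m$. Then $G(x_i)=g(x_i)$ for $i\in I$, and

$$\hat G(j)=\hat g(j)\big[1-(\tau\vee|\tau j|)^{2\alpha}\hat\Gamma(\tau j)\big].$$

The bracket is bounded and decreases faster than any power of $|\tau j|$. So $\tau^l\|\nabla^lG\|_{L_2}\le C\|g\|_{L_2}$ for $0\le l\le p$. The scaled Sobolev embedding on the disjoint balls of radius $\tau$ about the points $x_i$, $i\in I$, gives

$$\tau^p\sum_{i\in I}G(x_i)^2\le C\sum_{l=0}^p\tau^{2l}\|\nabla^lG\|_{L_2}^2\le C\|g\|_{L_2}^2.\qquad∎$$

**Lemma A.6.** *In the setting of Section A.2, let $1/\log n\le\bar\eta_n\to0$ be deterministic. With probability tending to one, the following hold uniformly over the modes $k$ and over all $\mu$ with $\mu\vee\nu(\mu)\le\bar\eta_n$.*

*(i) $|\epsilon|_\mu^2=(1+o(1))\nu(\mu)$.*

*(ii) Let $M\ge1$ and $w=\prod_{l\ne k}u_l(x^{(l)})$, where $\|u_l-1\|_\infty\le\bar\eta_n$ and $\mu\|u_l\|_{\mathcal H}^2\le M\nu(\mu)$. Put $c_w=\int w/\int w^2$ and $\zeta_w=(y-c_ww)w-\epsilon$. Then, uniformly over $M$ and $w$,*
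$$|\zeta_w|_\mu^2\le C\bar\eta_nM^s\nu(\mu).$$

*Proof.* Let $T=\mathrm E\,\Phi\otimes\Phi$, and let $S$ be its empirical version in mode $k$. Put $R=(T+\mu)^{-1}$ and $\Delta=S-T$. By translation invariance and a Riemann sum approximation,

$$N=N(\mu):=\operatorname{tr}(TR)=\|R^{1/2}\Phi(x)\|_{\mathcal H}^2\sim c_s\mu^{-s}\qquad(\mu\to0).$$

We have $|\zeta|_\mu^2=\zeta^\top A_\mu\zeta/n$, where $A_\mu$ is the ridge smoothing matrix. It satisfies $0\preceq A_\mu\preceq\mathrm{Id}$ and $\operatorname{tr}A_\mu=\operatorname{tr}S(S+\mu)^{-1}$.

The operator $\Delta$ has zero diagonal in the complex Fourier basis. Concavity of $t/(t+\mu)$ therefore gives $\operatorname{tr}A_\mu\le N$. The inequality $(S+\mu)^{-1}\succeq R-R\Delta R$ gives

$$\operatorname{tr}A_\mu\ge N-\|R^{1/2}\Delta R^{1/2}\|_{\rm HS}^2,$$

and the subtracted term has expectation at most $N^2/n$.

(i) Given the inputs, $\epsilon^\top A_\mu\epsilon$ has mean $\sigma^2\operatorname{tr}A_\mu$ and variance at most $CN$. Hence

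$$\mathrm E\,|\epsilon^\top A_\mu\epsilon/N-\sigma^2|\le C(N/n+N^{-1/2}).$$

Sum this bound over a geometric grid of any fixed ratio covering the range of $\mu$. The sum is $O(\bar\eta_n+\bar\eta_n^{s/2})=o(1)$. Since $|\epsilon|_\mu$ is monotone in $\mu$ and the ratio can be arbitrarily close to $1$, (i) follows.

(ii) By monotonicity, we may take $\mu$ and $M$ dyadic. Fix $w$ and condition on the inputs of mode $k$. The entries of $\zeta_w$ are then independent, centered and bounded by $C\bar\eta_n$.

For independent centered entries bounded by $b$ and for $0\preceq A\preceq\mathrm{Id}$, the inequality of [6] gives $\zeta^\top A\zeta\le b^2(2\operatorname{tr}A+3t)$ with probability at least $1-e^{-t}$. With that probability,
$$|\zeta_w|_\mu^2\le C\bar\eta_n^2(N+t)/n.$$

The ball of radius $\varrho$ in $\mathcal H$ has sup-norm log-covering number at most $C(\varrho/\tau)^{2s}$ at scale $\tau$ [3]. Take $\varrho^2=M\nu(\mu)/\mu$ and $\tau^2=\bar\eta_n\nu(\mu)$. The admissible weights $w$ then have a $\tau$-net of admissible weights with log-cardinality at most
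$$t_0=C\big(M/(\bar\eta_n\mu)\big)^s.$$

A union bound with $t=2t_0$ proves the claim on the net, except with probability $e^{-t_0}$. It extends to all $w$, because $|\zeta_w-\zeta_{w'}|_\mu\le\|\zeta_w-\zeta_{w'}\|_n\le C\|w-w'\|_\infty$. Finally, the sum of $e^{-t_0}$ over dyadic $M\ge1$ and dyadic $\mu\le\bar\eta_n$ tends to zero. ∎
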